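\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{How Wide Must the Beam Be?\\ A Sharp Threshold for Sparse Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FasterRisk selects the features of a risk score by beam search: it grows sparse logistic models one feature at a time and keeps the $B$ best of each size. We determine how large $B$ must be for the correct features to survive. Our setting has $p$ independent Gaussian features, of which $k=p^{o(1)}$ carry coefficients of equal magnitude, with $k\to\infty$ and $n\sim\alpha k\log p$ samples. For every signal strength and every $\alpha$, there is a sharp transition at $B=p^{\beta^*(\alpha)k}$, with an explicit exponent $\beta^*$. Above it, the final beam contains the true support. Below it, every model in the final beam misses a constant fraction of the true features. Consequently, no beam of width $p^{o(k)}$ improves on the sample threshold of ranking features by their correlation with the label. Wider beams do improve on it. They reach the information-theoretic limit at a small power of the cost $p^k$ of exhaustive search, for instance about $p^{0.06k}$ when the true log-odds have standard deviation $2$.
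\end{abstract}

\section{Introduction}

A \textit{risk score} adds up integer points for a few features and converts the total into a probability. The FasterRisk method of Liu, Zhong, Li, Seltzer and Rudin \cite{fasterrisk} learns such scores in three steps: a beam search finds a sparse logistic model, single swaps produce a pool of alternatives, and each alternative is scaled and rounded. The last two steps bring in at most one new feature, so the beam search decides almost entirely which features appear.

Liu et al.\ point out the assumption behind their search: a good model of size $t$ should extend one of the best models of size $t-1$. They use beam width $B=10$ and report nearly identical results for $B=5$ and $B=15$. We ask for a quantitative form of this assumption. \textit{How many of the best small models must be kept in order to arrive at the right large one?}

One might expect a moderately wider beam to make up for moderately less data. The obstacle is that true features are weakest at the start of the search, when all the other true features act as noise. Meanwhile, the luckiest of $p$ irrelevant features lowers the loss by about $\log p$. With few samples, partial true models fall behind at each of the first $\Theta(k)$ steps and catch up only later. The beam has to hold everything that overtakes them in between.

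We compute the required width exactly on the exponential scale, in the standard Gaussian model of support recovery. With $n\sim\alpha k\log p$ samples, it is $p^{\beta^*(\alpha)k}$, where
\[
\beta^*(\alpha)=\max_{0\le\tau\le1}\{\tau-\alpha\,\Gamma(\tau r_*)\}.
\]
Here $\Gamma(\tau r_*)$, defined in Section \ref{sec:method}, is the per-sample reduction in logistic loss achieved by a fraction $\tau$ of the true features. The exponent vanishes at the threshold $\alpha_1$ of correlation screening. It is still small at the information-theoretic threshold $\alpha_0$, as Table \ref{tab:values} shows.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Standard deviation of the true log-odds & $1$ & $2$ & $4$ & $\to\infty$\\
\midrule
Correlation screening threshold $\alpha_1$ & 11.7 & 5.45 & 3.76 & 3.14\\
Information-theoretic threshold $\alpha_0$ & 10.7 & 4.33 & 2.49 & 1.44\\
Width exponent $\beta^*(\alpha_0)$ & 0.02 & 0.06 & 0.12 & 0.27\\
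\bottomrule
\end{tabular}
\caption{Approximate values of the formulas in \eqref{eq:thresholds}. Exhaustive search has exponent $1$.}
\label{tab:values}
\end{table}

The proof has three parts. (1) We count the supports that can outrank a subset of the true support. (2) We show that among these competitors, the ones that mix true and false features are no more numerous, on the exponential scale, than the entirely false ones. This is the main difficulty. A logistic model with omitted features is no longer logistic, so the usual likelihood-ratio bound is too weak, and we supplement it with a dual certificate and spherical isoperimetry. (3) We show that the search actually encounters the competitors, because they can be built one feature at a time while staying ahead of the truth.

\textbf{Contributions}: We give matching necessary and sufficient beam widths at every sample size and signal strength (Theorem \ref{thm:main}). They yield an explicit trade-off between running time and sample size across the whole gap between $\alpha_0$ and $\alpha_1$. The main tool is a large-deviation bound for adding irrelevant features to a misspecified logistic model (Lemmas \ref{lem:cost} and \ref{lem:compare}).

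\section{Related Work}

\textit{Greedy and tree search:} Elenberg et al.\ \cite{elenberg} bound the approximation ratio of forward selection under restricted strong convexity. This is the result that \cite{fasterrisk} cites for its assumption, and it involves no beam. For least squares, tree-search versions of matching pursuit have been proposed \cite{astar,mmp,mbmp}, with sufficient conditions for recovery in terms of restricted isometry or coherence \cite{mmp,mbmp}. We know of no earlier result that locates the required width, for either loss. The picture of a correct path that falls behind temporarily is classical in sequential decoding \cite{jacobs}. In our problem, however, all paths reuse the same $p$ columns and the same $n$ labels.

\textit{Statistical limits:} Fletcher, Rangan and Goyal \cite{frg} analyze correlation screening in the linear model. Sharp information-theoretic thresholds appear in \cite{scarlett,rxz}, and Luneau, Barbier and Macris \cite{luneau} obtain the constant $\alpha_0$ for generalized linear models in a different sparsity regime. These thresholds place no limit on computation. The first half of our Lemma \ref{lem:cost} is a change of measure of the kind used in \cite{scarlett}.

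\textit{Computational barriers:} For sparse linear regression with few samples, overlap gaps obstruct local search and Markov chains \cite{gz,csz}, and low-degree polynomials fail \cite{fp}. In the worst case, improving on the exponent of exhaustive search would contradict conjectures in fine-grained complexity \cite{gupte}. These results indicate where the problem becomes hard. Ours gives the exact exponential cost of a practical algorithm throughout the gap. Our lower bound uses a second-moment argument truncated on all subsets, a device also used in \cite{csz}.

\section{Methodology}\label{sec:method}

The data are $n$ independent pairs $(\bm x_i,y_i)$ with $\bm x_i\sim N(0,I_p)$, $y_i\in\{\pm1\}$ and
\[
\PP(y_i=1\mid\bm x_i)=\frac1{1+\exp(-\bm x_i^T\bm w^*)}.
\]
The vector $\bm w^*$ has support $S^*$ of size $k$ and nonzero entries $\pm2\gamma/\sqrt k$, where $\gamma>0$ is fixed. By symmetry we take these entries positive. Features in $S^*$ are \textit{true} and the others are \textit{false}. We study the limit
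\begin{equation}\label{eq:regime}
k\to\infty,\qquad \frac{\log k}{\log p}\to0,\qquad \frac{n}{k\log p}\to\alpha\in(0,\infty),\qquad \frac{\log B}{k\log p}\to\beta\in[0,\infty).
\end{equation}
Logarithms are natural, and ``w.h.p.'' means with probability tending to one. We write $X_j$ for a column of the feature matrix and $X_A$ for a set of columns.

It is convenient to work with half the log-odds, $h_i=(\bm x_i^T\bm w+w_0)/2$. Put $\varphi=\log\cosh$. The logistic loss equals $n\log2-\cG(\bm h)$, where
\[
\cG(\bm h)=\sum_{i=1}^n\bigl(y_ih_i-\varphi(h_i)\bigr)=\sum_{i=1}^n\log(1+y_i\tanh h_i).
\]
The \textit{gain} $G(A)$ of a support $A$ is the maximum of $\cG$ over $w_0\in\mathbb R$ and $\bm w\in[-C,C]^p$ supported in $A$. The box size $C>0$ is any constant.

Algorithm \ref{alg:beam} is SparseBeamLR from \cite{fasterrisk}, with its convex subproblems solved exactly. Ties are broken arbitrarily. When $B\ge p$, every extension is nominated.

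\begin{algorithm}[h]
\caption{Beam search of width $B$}\label{alg:beam}
\begin{algorithmic}[1]
\State $\cW_0\leftarrow\{\emptyset\}$.
\For{$t=1,\dots,k$}
\State For each $A\in\cW_{t-1}$ and $j\notin A$, optimize $w_j\in[-C,C]$ with the fit on $A$ held fixed.
\State Each $A$ nominates its $B$ best extensions $A\cup\{j\}$ (all of them, if there are fewer).
\State Let $\cW_t$ be the $B$ distinct nominees of largest gain (all of them, if there are fewer).
\EndFor
\State Return the member of $\cW_k$ with the largest gain.
\end{algorithmic}
\end{algorithm}

\subsection{The Critical Width}

Let $Z,Z'$ be independent standard normal variables. Define
\begin{equation}\label{eq:Gamma}
\Gamma(r)=\max_{v\ge0}\{v\sqrt r-\E\varphi(vZ)\}\quad(0\le r<2/\pi),\qquad r_*=\bigl(\E[Z\tanh(\gamma Z)]\bigr)^2<2/\pi .
\end{equation}
Each true feature has $\E[yx_j]=\sqrt{r_*/k}$. A set $S\subseteq S^*$ therefore has total squared correlation $r_S=r_*|S|/k$ with the label, and its population gain per sample is $\Gamma(r_S)$. Set
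\begin{equation}\label{eq:thresholds}
\alpha_0=\frac1{\Gamma(r_*)},\qquad \alpha_1=\frac2{r_*},\qquad \beta^*(\alpha)=\max_{0\le\tau\le1}\{\tau-\alpha\Gamma(\tau r_*)\}.
\end{equation}
The function $\Gamma$ is strictly convex, with $\Gamma(0)=0$ and $\Gamma'(0)=1/2$ (Appendix \ref{app:prelim}). Hence $\alpha_0<\alpha_1$, and $\beta^*(\alpha)>0$ exactly when $\alpha<\alpha_1$.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$ and $C>0$, and assume \eqref{eq:regime}.
\begin{enumerate}
\item[(i)] If $\beta>\beta^*(\alpha)$, then w.h.p.\ $S^*\in\cW_k$. If also $\alpha>\alpha_0$, then w.h.p.\ the returned support has $o(k)$ false features.
\item[(ii)] If $\beta<\beta^*(\alpha)$, then there is $\varepsilon>0$ such that w.h.p.\ every support in $\cW_k$ has more than $\varepsilon k$ false features.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. To read the formula, note that there are about $p^{\tau k}$ entirely false supports of size $\tau k$. Each matches the gain of a true subset of that size with probability about $e^{-n\Gamma(\tau r_*)}$. The critical width is the largest value of the product.

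\subsection{The Cost of Imitating True Features}

That reading ignores mixed supports, in which false features imitate only part of the signal. To control them we need two more functions. Let $v(r)$ be the maximizer in \eqref{eq:Gamma}, and put
\[
W(r)=\E\tanh^2(v(r)Z).
\]
Let $\psi(m)=\frac12[(1+m)\log(1+m)+(1-m)\log(1-m)]$ be the convex conjugate of $\varphi$. For $0\le r\le r_*$ put
\[
m_r(u)=\E\tanh\Bigl(\gamma\sqrt{r/r_*}\,u+\gamma\sqrt{1-r/r_*}\,Z'\Bigr),\qquad I(r)=\E\psi(m_r(Z)).
\]
For $S\subseteq S^*$, we have $\E[y\mid\bm x_S]=m_{r_S}(\sum_{j\in S}x_j/\sqrt{|S|})$, and $I(r_S)$ is the mutual information between $\bm x_S$ and $y$. Finally, set $V(r,s)=1-2r-s+W(r+s)$ and
\[
K_1(r,s)=\Gamma(r+s)-I(r),\qquad K_2(r,s)=\frac12\log\Bigl(1+\frac{s}{V(r,s)}\Bigr),\qquad K=\max(K_1,K_2).
\]

\begin{lemma}\label{lem:cost}
Fix $\eta>0$ and $\bar r\in(r_*,2/\pi)$. There is an event $\cE$ with $\PP(\cE)\to1$ such that the following holds for all large $n$. For every $S\subseteq S^*$, every set $F$ of false features with $|S|+|F|\le k$, and every $s\in[0,\bar r-r_S]$,
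\[
\PP\Bigl(\cE\cap\bigl\{G(S\cup F)\ge n(\Gamma(r_S+s)+\eta)\bigr\}\Bigr)\le e^{-n(K(r_S,s)-\eta)}.
\]
\end{lemma}

The exponent $K_1$ is the likelihood-ratio bound. Because the submodel on $S$ is misspecified, $I(r)>\Gamma(r)$ for $0<r<r_*$, and $K_1$ is negative when $s$ is small. The exponent $K_2$ covers that range. Together they show that false features are no more likely to imitate signal $s$ with the help of true features than without it.

\begin{lemma}\label{lem:compare}
For all $r,s\ge0$ with $r+s\le r_*$, we have $K(r,s)\ge\Gamma(s)$.
\end{lemma}

These lemmas are proved in Appendices \ref{app:cost} and \ref{app:compare}.

\section{Consequences}

We apply Theorem \ref{thm:main} to two questions: (1) What does a narrow beam achieve? (2) What does it cost to use as few samples as possible?

\subsection{Narrow Beams}

Consider selecting the $k$ features with the largest $|\langle X_j,\bm y\rangle|$. W.h.p.\ this statistic is $n\sqrt{r_*/k}+O(\sqrt{n\log k})$ for all true features and at most $\sqrt{2n\log p}$ for all false ones. So this rule finds $S^*$ when $\alpha>\alpha_1$. When $\alpha<\alpha_1$, every beam of width $p^{o(k)}$ fails, by Theorem \ref{thm:main}(ii).

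\textbf{Thus no constant or polynomial width improves on the threshold of correlation screening.} The later steps of FasterRisk cannot repair this failure. A swap changes one feature and rounding adds none, so every risk score in the pool misses at least $\varepsilon k-1$ true features.

\subsection{Running Time}

If $S^*$ is uniformly random, each sample carries at most $I(r_*)=1/\alpha_0$ nats about it. By Fano's inequality, no method finds all but $o(k)$ of the true features w.h.p.\ when $\alpha<\alpha_0$. Algorithm \ref{alg:beam} solves $O(kBp)$ convex problems. \textbf{It therefore reaches every $\alpha>\alpha_0$ with $p^{(\beta^*(\alpha)+\delta)k}$ convex fits, for any $\delta>0$, without knowing $\gamma$.}

For $\alpha_0\le\alpha<\alpha_1$, the maximizer in \eqref{eq:thresholds} solves $W(\tau r_*)=1-\alpha/\alpha_1$. The inequality $\Gamma(r)\ge r/2+r^2/4$, which follows from \eqref{eq:deriv} below, gives
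\[
\beta^*(\alpha)\le\frac{(1-\alpha/\alpha_1)^2}{\alpha r_*^2}.
\]
The exponent is thus at most quadratic in the fraction of samples saved.

\section{Conclusion}

In the Gaussian model, the beam width needed for sparse logistic regression is the number of entirely false supports that outrank the true ones at the worst intermediate size. Widths below $p^{\Omega(k)}$ give no first-order saving in samples over correlation screening. Larger widths trade time for samples along an explicit curve that extends to the information-theoretic limit.

\begin{thebibliography}{99}
\small
\bibitem{andrews} D. Andrews and C. Mallows. Scale mixtures of normal distributions. \textit{J. Roy. Statist. Soc. B}, 1974.
\bibitem{fp} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \textit{NeurIPS}, 2022.
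\bibitem{csz} Z. Chen, C. Sheehan and I. Zadik. On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule. arXiv:2408.00746.
\bibitem{elenberg} E. Elenberg, R. Khanna, A. Dimakis and S. Negahban. Restricted strong convexity implies weak submodularity. \textit{Ann. Statist.}, 2018.
\bibitem{emn} R. Ellis, J. Monroe and C. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. \textit{Comm. Math. Phys.}, 1976.
\bibitem{frg} A. Fletcher, S. Rangan and V. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. \textit{IEEE Trans. Inf. Theory}, 2009.
\bibitem{gz} D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm. arXiv:1711.04952.
\bibitem{gupte} A. Gupte and V. Vaikuntanathan. The fine-grained hardness of sparse linear regression. arXiv:2106.03131.
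\bibitem{jacobs} I. Jacobs and E. Berlekamp. A lower bound to the distribution of computation for sequential decoding. \textit{IEEE Trans. Inf. Theory}, 1967.
\bibitem{astar} N. Karahanoglu and H. Erdogan. A* orthogonal matching pursuit: best-first search for compressed sensing signal recovery. arXiv:1009.0396.
\bibitem{mmp} S. Kwon, J. Wang and B. Shim. Multipath matching pursuit. arXiv:1308.4791.
\bibitem{lt} M. Ledoux and M. Talagrand. \textit{Probability in Banach Spaces}. Springer, 1991.
\bibitem{fasterrisk} J. Liu, C. Zhong, B. Li, M. Seltzer and C. Rudin. FasterRisk: fast and accurate interpretable risk scores. \textit{NeurIPS}, 2022.
\bibitem{luneau} C. Luneau, J. Barbier and N. Macris. Information theoretic limits of learning a sparse rule. arXiv:2006.11313.
\bibitem{polya} G. P\'olya. Remarks on computing the probability integral in one and two dimensions. \textit{Proc. Berkeley Symp. Math. Statist. Probab.}, 1949.
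\bibitem{rxz} G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. \textit{COLT}, 2019.
\bibitem{mbmp} M. Rossi, A. Haimovich and Y. Eldar. Multi-branch matching pursuit with applications to MIMO radar. arXiv:1312.5765.
\bibitem{scarlett} J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. \textit{IEEE Trans. Inf. Theory}, 2017.
\bibitem{stam} A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \textit{Inform. Control}, 1959.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

The map $v\mapsto\E[Z\tanh(vZ)]$ increases strictly from $0$ to $\sqrt{2/\pi}$. Stationarity in \eqref{eq:Gamma} and Gaussian integration by parts give
\[
\sqrt r=\E[Z\tanh(v(r)Z)]=v(r)(1-W(r)).
\]
In particular $v(r_*)=\gamma$, and $W$ is strictly increasing. We claim that
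\begin{equation}\label{eq:deriv}
\Gamma'(r)=\frac1{2(1-W(r))},\qquad r\le W(r)\le\frac\pi2r .
\end{equation}
The identity is the envelope theorem, and $r\le W(r)$ is Cauchy--Schwarz. For the last bound, let $g=\tanh(v(r)|Z|)$. As functions of $|Z|$, $g$ increases and $g/|Z|$ decreases. Apply Chebyshev's association inequality twice, first under the law weighted by $|Z|$ and then under the original law:
\[
\E g^2\le\frac{\E[|Z|g]\;\E g}{\E|Z|}\le\frac{(\E[|Z|g])^2}{(\E|Z|)^2}=\frac\pi2r .
\]
It follows from \eqref{eq:deriv} that $\Gamma$ is strictly convex, that $\Gamma'\ge1/2$, and that $1-2/\pi\le V\le2$.

Next, $\E[Zm_r(Z)]=\sqrt r$, so $\Gamma(r)=\max_v\E[m_r(Z)vZ-\varphi(vZ)]$. Conjugacy gives the first two statements in
\begin{equation}\label{eq:info}
\Gamma(r)\le I(r),\qquad I(r_*)=\Gamma(r_*),\qquad I(r_S)\le\frac{|S|}k\,\Gamma(r_*).
\end{equation}
For the third, number the true features $1,\dots,k$. By independence, the information added by $x_{t+1}$ to $x_1,\dots,x_t$ is the mutual information between $x_{t+1}$ and $(y,x_1,\dots,x_t)$. By exchangeability this is nondecreasing in $t$, so $t\mapsto I(r_*t/k)$ is convex.

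\begin{lemma}\label{lem:lln}
Let $\bm z\sim N(0,I_n)$ be independent of the data, and let $h_i=b+\bm u^T\bm x_{i,S^*}+cz_i$. Fix $R$. W.h.p.\ the sample means of
\[
yh-\varphi(h),\qquad (y-\tanh h)^2,\qquad z(y-\tanh h)
\]
are within $o(1)$ of their expectations, uniformly over $\|(b,\bm u,c)\|_2\le R$. In particular, w.h.p.\ $G(S)\ge n(\Gamma(r_S)-o(1))$ for all $S\subseteq S^*$.
\end{lemma}

\begin{proof}
Each function is Lipschitz in $h$ with constant $O(1+|z|)$. By symmetrization and the contraction principle \cite{lt}, the expected supremum of the deviation is $O(\sqrt{k/n})=o(1)$. For the last claim, take $b=c=0$ and give each feature of $S$ the coefficient $v(r_S)/\sqrt{|S|}$. This is $O(k^{-1/2})$, so it respects the box.
\end{proof}

\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}

Write $r=r_S$. We prove the bounds with $K_1$ and $K_2$ separately and intersect the two events.

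\subsection{The Likelihood-Ratio Bound}

Let $\Lambda_S=\sum_i\log(1+y_i\E[y_i\mid\bm x_{i,S}])$. Its terms are independent and at most $\log2$, with mean $I(r)$ and uniformly bounded second moment. The one-sided Bernstein inequality and a union bound over $2^k=e^{o(n)}$ sets show that w.h.p.\ $\Lambda_S\le n(I(r_S)+\eta)$ for all $S$. W.h.p.\ both labels occur and all $|x_{ij}|\le\sqrt n$. Assume these events.

The optimal intercept satisfies $\sum_i\tanh h_i=\sum_iy_i$, so it is $O(k\sqrt n)$. Round the intercept and coefficients of the fit on $S\cup F$ to a grid of mesh $n^{-3}$. This changes $\cG$ by at most $1$. The result lies in a deterministic set of size $n^{O(k)}$, which is $e^{o(n)}$ because $\log n=o(\log p)$.

For a fixed grid point, $e^{\cG(\bm h)-\Lambda_S}$ is the likelihood ratio of that logistic model to the true law of $\bm y$ given $X_{S\cup F}$. It has mean one. By Markov's inequality and a union bound, the probability in the lemma is at most $e^{o(n)-nK_1(r,s)}$.

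\subsection{The Isoperimetric Bound}

We may assume $K_2(r,s)>\eta$. Write $V=V(r,s)$ and define $\omega\in(0,\pi/2)$ by $\sin^2\omega=s/(V+s)$, so that $K_2=-\log\cos\omega$. The angle $\omega$ stays in a compact subinterval of $(0,\pi/2)$. We can therefore fix $\delta>0$, independent of $S$ and $s$, such that $\omega>2\delta$ and
\[
-\log\cos(\omega-2\delta)\ge K_2-\eta/2 .
\]

\textit{Step 1: a family of certificates.} Let $v=v(r+s)$, and set $a=v\sqrt{r/(r+s)}$ and $c=v\sqrt{s/(r+s)}$. Draw $\bm z\sim N(0,I_n)$ independently of the data. Let $\hat{\bm h}$ maximize $\cG$ over $c\bm z+\operatorname{span}(\bm1,X_S)$, with no box constraint. The residual $\bm e=\bm y-\tanh\hat{\bm h}$ is orthogonal to $\bm 1$ and to the columns of $X_S$.

The population solution of this problem is $h^\circ=aZ_S+cz$, where $Z_S=\sum_{j\in S}x_j/\sqrt{|S|}$ (the first term is absent if $S=\emptyset$). Indeed, $h^\circ\sim N(0,v^2)$, so $\E\tanh h^\circ=0=\E y$. Integration by parts gives $\E[x_j\tanh h^\circ]=\sqrt{r_*/k}=\E[x_jy]$ for $j\in S$. In the same way,
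\[
\E[z(y-\tanh h^\circ)]=-\sqrt s,\qquad \E[yh^\circ-\varphi(h^\circ)]+c\sqrt s=\Gamma(r+s).
\]
Let $\bar g(u)=\E\tanh(au+cZ')$. Both $\bar g$ and $m_r$ are odd. Both are concave on $[0,\infty)$, because their derivatives are Gaussian smoothings of the even unimodal function $\sech^2$. So $\bar g(u)/u$ and $m_r(u)/u$ decrease in $|u|$. Chebyshev's association inequality under the law weighted by $Z^2$ gives
\[
\E[y\tanh h^\circ]=\E[m_r(Z)\bar g(Z)]\ge\E[Zm_r(Z)]\,\E[Z\bar g(Z)]=r .
\]
Hence $\E(y-\tanh h^\circ)^2\le1-2r+W(r+s)=V+s$.

The population objective is strongly concave on bounded sets, with a modulus independent of $k$. To see this, let $\xi$ be affine in the features with $\E\xi^2=1$. Then $\E\xi^4\le3$, so $\E[\xi^2\sech^2h]\ge\sech^2(R')\,(1-\sqrt{3\PP(|h|>R')})$ for any $R'$. The sample objective is concave, so Lemma \ref{lem:lln} shows that $\hat{\bm h}$ exists and that its coefficient vector is within $o(1)$ of that of $h^\circ$. Thus w.h.p., simultaneously for all $S$ and $s$,
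\begin{equation}\label{eq:cert}
\begin{aligned}
\cG(\hat{\bm h})-c\langle\bm e,\bm z\rangle&=n(\Gamma(r+s)+o(1)), &\qquad \langle\bm e,\bm z\rangle&=-n(\sqrt s+o(1)),\\
\|\bm e\|^2&\le n(V+s+o(1)), & \|\bm z\|^2&=n(1+o(1)).
\end{aligned}
\end{equation}
By Fubini's theorem, w.h.p.\ over $(X_{S^*},\bm y)$ the set $T$ of vectors $\bm z$ satisfying \eqref{eq:cert} has Gaussian measure at least $1/2$. Condition on such $(X_{S^*},\bm y)$. For $\bm z\in T$ and large $n$, the angle between $\bm z$ and $-\bm e$ is at most $\pi/2-\omega+\delta$.

\textit{Step 2: one certificate covers a cone.} Let $\bm\xi$ be zero, or within angle $\omega-\delta$ of some $\bm z\in T$. The residual belonging to $\bm z$ then satisfies $\langle\bm e,\bm\xi\rangle\le0$. Since $\cG$ is concave with gradient $\bm e$ at $\hat{\bm h}$, every $\bm h\in\bm\xi+\operatorname{span}(\bm1,X_S)$ satisfies
\[
\cG(\bm h)\le\cG(\hat{\bm h})+\langle\bm e,\bm h-\hat{\bm h}\rangle=\cG(\hat{\bm h})-c\langle\bm e,\bm z\rangle+\langle\bm e,\bm\xi\rangle<n(\Gamma(r+s)+\eta).
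\]
It remains to bound the probability that some direction in $\operatorname{span}(X_F)$ is at angle more than $\omega-\delta$ from all of $T$.

\textit{Step 3: most directions are covered.} The directions of the vectors in $T$ fill at least half of the unit sphere. L\'evy's isoperimetric inequality \cite{lt} says that the points at angle more than $\omega'$ from such a set have measure at most that of a cap of angular radius $\pi/2-\omega'$. This measure is at most $\cos^{n-1}\omega'$.

The space $\operatorname{span}(X_F)$ is independent of $T$ and is distributed as the image of $\mathbb R^{|F|}$ under a uniformly random linear isometry. Take an angular $\delta$-net of the unit sphere of $\mathbb R^{|F|}$, of size $O(1/\delta)^k=e^{o(n)}$. The image of each net point is uniform on the sphere. So the probability in question is at most
\[
e^{o(n)}\cos^{n-1}(\omega-2\delta)\le e^{-n(K_2-\eta)}.
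\]
This completes the proof. \qed

\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}

We first bound $I(r)$ independently of $\gamma$, by comparison with a probit model.

\begin{lemma}\label{lem:probit}
If $0\le r\le r_*$ and $\frac{11}9r\le\frac2\pi$, then
\[
I(r)\le\frac12\log\Bigl(1+\frac{r}{1-\frac{11}9r}\Bigr).
\]
\end{lemma}

\begin{proof}
Assume $r>0$ and write $m=m_r$. We use the following \textit{crossing principle} twice. Suppose $D$ changes sign at most once on $(0,\infty)$, from negative to positive, and $\int_0^\infty uD(u)\,du=0$. If $H(u)/u$ is nondecreasing, then $\int_0^\infty HD\ge0$. Indeed, either $D=0$ almost everywhere, or $D$ crosses at some $u_0\in(0,\infty)$ and $(H(u)-uH(u_0)/u_0)D(u)\ge0$ for all $u$.

\textit{Step 1: $\artanh m$ is convex on $[0,\infty)$.} Let $\sigma=\gamma\sqrt{1-r/r_*}$ and $h=\gamma\sqrt{r/r_*}\,u$. If $\sigma=0$, the function is linear. Otherwise put $\ell(h)=\log\E\sech(h+\sigma Z')$. Since $1\pm\tanh t=e^{\pm t}\sech t$, a shift of the Gaussian mean gives
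\[
1\pm m(u)=\exp\bigl(\pm h+\sigma^2/2+\ell(h\pm\sigma^2)\bigr),\qquad
\artanh m(u)=h+\tfrac12\bigl[\ell(h+\sigma^2)-\ell(h-\sigma^2)\bigr].
\]
The function $\ell''$ is even, so it suffices to show that $\ell'''(h)\ge0$ for $h\ge0$. This is a reversed one-site GHS inequality (compare \cite{emn}), and we include the proof.

The number $\sigma^6\ell'''(h)$ is the third central moment of the density $f(t)\propto\sech(t)\,e^{-(t-h)^2/2\sigma^2}$, whose mean $\mu$ is nonnegative. The function $\log f(\mu+t)-\log f(\mu-t)$ vanishes at $t=0$. For $t\ge0$, its second derivative is $\sech^2(\mu-t)-\sech^2(\mu+t)\ge0$. So $D(t)=f(\mu+t)-f(\mu-t)$ changes sign at most once, from negative to positive, and $\int_0^\infty tD(t)\,dt=0$. The crossing principle with $H(t)=t^3$ gives the claim.

\textit{Step 2: the probit model carries more information.} Let $\Phi$ be the normal distribution function. Put $\tilde m(u)=2\Phi(bu)-1$, where $b>0$ satisfies $b^2/(1+b^2)=\pi r/2$. Then $\E[Z\tilde m(Z)]=\sqrt r=\E[Zm(Z)]$.

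The logistic distribution is a scale mixture of centered normal distributions \cite{andrews}. Therefore $m'$ is a positive mixture of centered Gaussian densities, and $m'/\tilde m'$ is a convex function of $u^2$. It follows that $\{u>0:\tilde m'(u)>m'(u)\}$ is an interval. Since $\tilde m-m$ vanishes at $0$ and at $\infty$, it changes sign at most once on $(0,\infty)$, from negative to positive.

Now use the convexity of $\psi$, whose derivative is $\artanh$. Then apply the crossing principle to $\tilde m-m$ times the normal density, with $H=\artanh m$:
\[
\E\psi(\tilde m(Z))-I(r)\ge\E\bigl[\artanh m(Z)\,(\tilde m(Z)-m(Z))\bigr]\ge0 .
\]

\textit{Step 3: bounding the probit information.} The quantity $\E\psi(\tilde m(Z))$ is the mutual information between $Z$ and a label with conditional mean $\tilde m(Z)$. The two conditional densities of $Z$ are $1\pm\tilde m$ times the normal density. They are reflections of each other, and averaging shows that their common Fisher information is $1+J$, where $J=\E[\tilde m'(Z)^2/(1-\tilde m(Z)^2)]$. Stam's inequality \cite{stam} says that a density on $\mathbb R$ with Fisher information $\mathcal J$ has entropy at least $\frac12\log(2\pi e/\mathcal J)$. Hence
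\[
\E\psi(\tilde m(Z))\le\tfrac12\log(1+J).
\]
P\'olya's inequality \cite{polya} states that $(2\Phi(t)-1)^2\le1-e^{-2t^2/\pi}$. It gives
\[
J\le\frac{2b^2}\pi\,\E e^{-(1-2/\pi)b^2Z^2}=\frac{r}{\sqrt{(1-\frac\pi2r)(1-(2-\frac\pi2)r)}}\le\frac r{\sqrt{1-2r+\frac23r^2}},
\]
because $\frac\pi2(2-\frac\pi2)>\frac23$. Finally, $1-2r+\frac23r^2\ge(1-\frac{11}9r)^2$ whenever $r\le\frac{36}{67}$, and our hypothesis gives $r\le\frac{18}{11\pi}<\frac{36}{67}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Suppose first that $s\ge\frac29r$. Then $\frac{11}9r\le r+s<\frac2\pi$. By \eqref{eq:deriv} and Lemma \ref{lem:probit},
\[
\Gamma(r+s)-\Gamma(s)\ge\int_s^{r+s}\frac{du}{2(1-u)}=\frac12\log\Bigl(1+\frac r{1-r-s}\Bigr)\ge I(r).
\]
Thus $K_1(r,s)\ge\Gamma(s)$.

Now suppose that $r>\frac92s$. By \eqref{eq:deriv},
\[
V(r,s)\le1-\Bigl(2-\frac\pi2\Bigr)r+\Bigl(\frac\pi2-1\Bigr)s\le1-\Bigl(10-\frac{11\pi}4\Bigr)s\le1-\frac{11}9s,
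\]
since $10-\frac{11\pi}4>1.36$. Also $\frac{11}9s\le r+s<\frac2\pi$. Lemma \ref{lem:probit} and \eqref{eq:info} now give $K_2(r,s)\ge I(s)\ge\Gamma(s)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Success above the Critical Width}

Let $\beta>\beta^*(\alpha)$, and let $\eta>0$ be small. Call a support $A$ with $|A|\le k$ \textit{competitive} if
\[
G(A)\ge n\bigl(\Gamma(r_*|A|/k)-\eta\bigr).
\]
By Lemma \ref{lem:lln}, w.h.p.\ all subsets of $S^*$ are competitive.

Split $A$ into its true part $S$ and its false part $F$, and put $s=r_*|F|/k$. If $s\ge4\eta$, then $\Gamma'\ge1/2$ gives $\Gamma(r_S+s)-\eta\ge\Gamma(r_S+s-4\eta)+\eta$. Apply Lemmas \ref{lem:cost} and \ref{lem:compare} with $s-4\eta$ in place of $s$. Since $\Gamma$ is Lipschitz on $[0,r_*]$,
\[
\PP(\cE\cap\{A\text{ is competitive}\})\le e^{-n(\Gamma(s)-O(\eta))}.
\]
For $s<4\eta$, this bound holds trivially. The expected number of competitive supports on $\cE$ is therefore at most
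\[
2^k\sum_{f=0}^kp^fe^{-n(\Gamma(r_*f/k)-O(\eta))}\le p^{(\beta^*(\alpha)+O(\eta)+o(1))k}.
\]
For small $\eta$, w.h.p.\ there are fewer than $B$ competitive supports, so no competitive nominee is ever discarded. Since $\beta>0$, eventually $B\ge p$ and all extensions are nominated. By induction, $\cW_t$ contains every subset of $S^*$ of size $t$. In particular $S^*\in\cW_k$.

Now suppose $\alpha>\alpha_0$ and fix $\varepsilon>0$. If $|A|=k$, then \eqref{eq:info} gives $K_1(r_S,s)\ge\Gamma(r_*)|F|/k$. Repeat the count with this exponent. The expected number of competitive supports of size $k$ with $|F|\ge\varepsilon k$, on $\cE$, is at most
\[
p^{(\varepsilon(1-\alpha/\alpha_0)+O(\eta)+o(1))k},
\]
which tends to zero for small $\eta$. The returned support has gain at least $G(S^*)$, so it is competitive. W.h.p.\ it thus has fewer than $\varepsilon k$ false features. This proves part (i).

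\subsection{Nearly True Supports}

Both cases of part (ii) use the fact that a few false features add little gain.

\begin{lemma}\label{lem:few}
For every $\eta>0$ there is $\varepsilon>0$ such that, w.h.p., every support $A$ with $|A|\le k$ and at most $\varepsilon k$ false features satisfies $G(A)\le n(\Gamma(r_*|A|/k)+\eta)$.
\end{lemma}

\begin{proof}
Choose $s\in(0,2/\pi-r_*)$ so that $\Gamma(r+s)\le\Gamma(r)+\eta/2$ for all $r\le r_*$. We have $K_2(r,s)\ge c_0:=\frac12\log(1+s/2)$. Apply Lemma \ref{lem:cost} with tolerance $\min(\eta,c_0)/2$. On $\cE$, each support violates the claim with probability at most $e^{-c_0n/2}$. There are at most $(k+1)2^kp^{\varepsilon k}$ supports to consider, so any $\varepsilon<c_0\alpha/2$ works.
\end{proof}

\subsection{Failure of Wide Beams}

Suppose $0<\beta<\beta^*(\alpha)$. Choose $\tau\in(0,1]$, and then $r'\in(\tau r_*,2/\pi)$, such that $\tau-\alpha\Gamma(r')>\beta$. Put $t=\lfloor\tau k\rfloor$ and $u_0=\lfloor\beta k/2\rfloor$. Since $\Gamma'\ge1/2$, we can fix $\eta>0$ so that, for large $k$,
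\begin{equation}\label{eq:margin}
\tau-\alpha(\Gamma(r')+\eta)>\beta,\qquad \Gamma(r'u/t)\ge\Gamma(r_*u/k)+3\eta\quad(u_0\le u\le t).
\end{equation}

\textit{Step 1: chains of false features.} Take $t$ disjoint groups of $M=\lfloor(p-k)/t\rfloor=p^{1-o(1)}$ false features. A \textit{chain} $J=(j_1,\dots,j_t)$ takes one feature from each group, in order. Define
\[
L(J)=\prod_{i=1}^n\Bigl(1+y_i\tanh\Bigl(\frac{v(r')}{\sqrt t}\sum_{j\in J}x_{ij}\Bigr)\Bigr).
\]
The labels are independent uniform signs, independent of $X_J$. So $L(J)$ is the density of a law $Q$ for $(X_J,\bm y)$ with respect to the actual law. Under $Q$, these data follow our logistic model with $(k,\gamma,r_*)$ replaced by $(t,v(r'),r')$.

For a set $D\subseteq\{1,\dots,t\}$ of positions, let $L_D(J)$ be the conditional expectation of $L(J)$ given $\bm y$ and the columns in those positions. It has the form $\prod_i(1+y_im_{D,i})$, and $L_\emptyset=1$. For a constant $c_1>0$ chosen below, call $J$ \textit{good} if
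\begin{enumerate}
\item[(a)] $L_D(J)\le M^{(1-c_1)|D|}$ for every $D$;
\item[(b)] $L(J)\le e^{n(\Gamma(r')+\eta)}$;
\item[(c)] $G(\{j_1,\dots,j_u\})\ge n(\Gamma(r_*u/k)+2\eta)$ for $u_0\le u\le t$.
\end{enumerate}

\textit{Step 2: a chain is good w.h.p.\ under $Q$.} Property (b) follows from the law of large numbers. Property (c) follows from \eqref{eq:margin} and Lemma \ref{lem:lln} applied to $Q$.

For (a), let $\lambda>0$. Comparing second derivatives in $m$ gives
\[
\tfrac12\bigl[(1+m)^{1+\lambda}+(1-m)^{1+\lambda}\bigr]\le1+\lambda(1+\lambda)2^\lambda\psi(m)\qquad(|m|\le1).
\]
By \eqref{eq:info} applied to $Q$, we have $\E\psi(m_{D,i})\le|D|\Gamma(r')/t$. Therefore
\[
\E_QL_D^\lambda=\E L_D^{1+\lambda}\le\exp\bigl(\lambda(1+\lambda)2^\lambda|D|\,n\Gamma(r')/t\bigr).
\]
Here $n\Gamma(r')/t=(\alpha\Gamma(r')/\tau+o(1))\log M$, and $\alpha\Gamma(r')/\tau<1$. Choose $\lambda,c_1>0$ with $(1+\lambda)2^\lambda\alpha\Gamma(r')/\tau<1-2c_1$. By Markov's inequality, (a) fails with $Q$-probability at most
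\[
\sum_{D\ne\emptyset}M^{-\lambda c_1|D|}=(1+M^{-\lambda c_1})^t-1\to0 .
\]

\textit{Step 3: the actual data contain many good chains.} Let
\[
Y=M^{-t}\sum_JL(J)\,\mathbf 1\{J\text{ is good}\}.
\]
Step 2 gives $\E Y\to1$. Suppose two chains agree in exactly the positions $D$. Their other columns are independent given $\bm y$ and the shared columns. Keeping only the constraint (a) for $D$, the expected product of their two summands is at most
\[
\E\bigl[L_D^2\,\mathbf 1\{L_D\le M^{(1-c_1)|D|}\}\bigr]\le M^{(1-c_1)|D|}.
\]
Such pairs form at most a fraction $M^{-|D|}$ of all pairs. Hence $\E Y^2\le(1+M^{-c_1})^t\to1$, and w.h.p.\ $Y\ge1/2$. By (b) and \eqref{eq:margin}, the number of good chains is then at least $\frac12M^te^{-n(\Gamma(r')+\eta)}>B$.

\textit{Step 4: the good chains overfill the beam.} Take $\varepsilon$ from Lemma \ref{lem:few}, and suppose that some $A\in\cW_k$ has at most $\varepsilon k$ false features. At each level $u$, it has an ancestor $A_u\subseteq A$ in $\cW_u$, and $G(A_u)\le n(\Gamma(r_*u/k)+\eta)$.

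Since $B\ge p^{u_0}\ge p$, all extensions are nominated and $\cW_{u_0}$ contains every support of size $u_0$. Let $u_0<u\le t$, and suppose the prefix of length $u-1$ of a good chain lies in $\cW_{u-1}$. Its prefix of length $u$ is then nominated. By (c), that prefix has larger gain than $A_u\in\cW_u$, so it also lies in $\cW_u$. By induction, $\cW_t$ contains all the good chains. These are more than $B$ distinct supports, a contradiction.

\subsection{Failure of Narrow Beams}

Suppose $\beta=0<\beta^*(\alpha)$, so that $\alpha<\alpha_1$. Fix $\eta>0$ with $\alpha/\alpha_1<1-5\eta$, and let $\rho=\sqrt{2(1-\eta)\log p/n}$. W.h.p.\ the following three statements hold.
\begin{itemize}
\item There is a set $U$ of $k$ false features with $\langle X_j,\bm y\rangle\ge n\rho$. Given $\bm y$, the false features qualify independently, each with probability $p^{-1+\eta+o(1)}$.
\item Every column has $\|X_j\|^2\le(1+\eta)n$, because $n/\log p\to\infty$.
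\item Every set of $k$ columns has squared operator norm at most $C_1n$, where $C_1$ depends only on $\alpha$. This follows from $\PP(\|X_A\|>\sqrt n+\sqrt k+x)\le e^{-x^2/2}$ and a union bound.
\end{itemize}

\textit{Step 1: the best gain rises quickly.} Let $\zeta>0$ be small. Consider a support $A$ with $|A|\le k/2$ and $G(A)\le\zeta n$. Let $\bm h$ be its fit and $\bm g=\tanh\bm h$. Shrinking $\bm h$ toward zero is feasible, so $\langle\bm y-\bm g,\bm h\rangle\ge0$. Thus
\[
\tfrac12\|\bm g\|^2\le\sum_i\psi(g_i)=\cG(\bm h)-\langle\bm y-\bm g,\bm h\rangle\le\zeta n .
\]
By the operator norm bound, some $j\in U\setminus A$ has $\langle\bm g,X_j\rangle^2\le4C_1\zeta n^2/k$. Since $k\rho^2\to2(1-\eta)/\alpha$, this is at most $(\eta n\rho)^2$ for a small enough constant $\zeta$.

Add $dX_j$ to $\bm h$, where $d=(1-\eta)\rho/(1+\eta)=o(1)$. Since $\varphi''\le1$, this single-coordinate step raises $\cG$ by at least
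\[
d(1-\eta)n\rho-\tfrac12d^2(1+\eta)n=\frac{(1-\eta)^3}{1+\eta}\log p\ge(1-4\eta)\log p .
\]
The first nominee of $A$ does at least as well, and refitting cannot lower its gain.

Fix $\tau\in(0,\min(1/4,\alpha\zeta))$ so small that $\alpha\Gamma(\tau r_*)<(1-5\eta)\tau$. This is possible because $\Gamma'(0)=1/2$. The best gain in the beam never decreases, and it rises by $(1-4\eta)\log p$ per level until it exceeds $\zeta n$. So at level $u=\lfloor\tau k\rfloor$, some member of the beam has gain at least $G_0=(1-4\eta)u\log p$.

\textit{Step 2: the whole beam follows.} Every extension of a support with gain at least $G_0$ also has gain at least $G_0$. If $B\le p-k$, one such support nominates $B$ extensions, so the next beam consists entirely of supports with gain at least $G_0$.

If $B>p-k$, each such support nominates at least $p-k$ extensions, and each extension has at most $k$ parents. The number of beam members with gain at least $G_0$ then grows by a factor of at least $(p-k)/k\ge\sqrt p$ per level, until it equals $B$. This takes at most $1+2\log B/\log p=o(k)$ levels.

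In both cases, at some level $(\tau+o(1))k$ every member of the beam has gain at least $G_0$. But $G_0/n\to(1-4\eta)\tau/\alpha>\Gamma(\tau r_*)$. By Lemma \ref{lem:few}, there is a constant $\varepsilon>0$ such that each of these members has more than $\varepsilon k$ false features. Every member of $\cW_k$ contains one of them. This completes the proof of part (ii). \qed

\section{Discussion of Limitations}

Theorem \ref{thm:main} is asymptotic and determines the critical width up to a factor $p^{o(k)}$. In particular, it does not say how small the beam may be when $\alpha>\alpha_1$. It assumes independent Gaussian features and coefficients of equal magnitude. On correlated binary features, such as those in the experiments of \cite{fasterrisk}, a small beam can help for reasons that this model excludes. The lower bound concerns Algorithm \ref{alg:beam} and does not rule out faster algorithms of other kinds. The numbers in Table \ref{tab:values} are illustrative and are not used in any proof.

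\end{document}
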